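# Polynomial-Time Segmentation of Gaussian Data on Arbitrary Subspaces under Heavy Noise, at the Optimal Separation up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subspace segmentation when the noise may be far stronger than the signal. The data are Gaussian on $k$ arbitrary subspaces of dimension at most $r$ in $\mathbb R^d$, with covariances $\Sigma_a\preceq I$ and comparable weights. Gaussian noise of known variance $\sigma^2$ is added to every coordinate. We give an algorithm that segments such data, with a small probability of error per point, once $\|\Sigma_a-\Sigma_b\|_F\ge C(1+\sigma^2)\sqrt{\log k}$ for all $a\ne b$. For $\sigma\ge1$, only the absolute constant $C$ can be improved, even by a rule that knows the subspaces. Fix any $\alpha>0$. The sample size and the number of real arithmetic operations are polynomial in both $k$ and $d$ if $\sigma\ge r^\alpha$. They are also polynomial, at every noise level, if in addition the separation is at least $r^\alpha\sqrt{\log k}$. In the remaining cases they are at most $d^{O(1)}(2r)^{O(\log k)}$. The algorithm is a sequence of least squares regressions on polynomial features, selected by their correlation across two noisy copies of a point.

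## 1 Introduction

Subspace segmentation asks for a partition of data according to the linear subspaces that generated them. Real data are noisy, so one wants a method that is both robust and efficient. We ask how much robustness has to be given up for efficiency. We work in the following model, a form of the mixture of probabilistic principal component analyzers [1].

**Definition 1 (Noisy Subspace Segmentation).** Let $U_1,\dots,U_k\in\mathbb R^{d\times r}$, $r\le d$, have operator norm at most 1. Put $\mathcal S_a=\operatorname{range}(U_a)$ and $\Sigma_a=U_aU_a^T$. Each data point is drawn independently as
$$x=U_a\omega+\sigma g,$$
where the label $a$ has probability $w_a\ge w$, and $\omega,g$ are independent standard Gaussian vectors. Given the points and the numbers $\sigma,r,w$, the task is to recover the labels up to a permutation.

The subspaces may intersect and may have different dimensions. In the *isotropic case*, each $\Sigma_a$ is a projection of rank $r$. Then
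$$\|\Sigma_a-\Sigma_b\|_F^2=2\sum_i\sin^2\vartheta_i=2r(1-\mathrm{aff}^2),$$
where the $\vartheta_i$ are the principal angles and $\mathrm{aff}$ is the normalized affinity of the two subspaces.

### 1.1 Prior Works

Lu et al. [2] showed that many self-representation criteria give a block diagonal affinity matrix for noise-free data on independent subspaces; see also [3]. They advocated Least Squares Regression (LSR), because it keeps correlated data together and has a closed form. Their block diagonal theorems do not cover noisy data.

Later analyses of sparse and thresholding methods allow dependent subspaces and noise [4,5,6,7]. For general subspaces they require the normalized affinity to be small by logarithmic factors. In our normalization, they also require $\sigma^4=O(r/d)$. A rule that knows the subspaces can tolerate $\sigma^4$ of order $r/\log k$, whatever the value of $d$.

Algorithms for general separated Gaussian mixtures also apply. They take time $d^{\mathrm{poly}(k)}$ [8] or, for centered mixtures, time polynomial in $d$ but not in $k$ [9]. The list-decoding methods of [10,11] that are polynomial in both parameters have a Frobenius error that grows polynomially with $k$.

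The closest results concern other latent variable models. Liu and Li [12] cluster mixtures of spherical Gaussians in polynomial time at separation $(\log k)^{1/2+c}$. They build a small space containing the tensor powers of the means, one degree at a time. Diakonikolas and Kane [13] developed this into a general method for implicit moment estimation. Polynomial-time algorithms have since appeared for positive sums of ReLUs [14] and mixtures of linear regressions [15].

In those models a component is described by one vector and contributes rank one to a moment matrix. An $r$-dimensional subspace contributes rank about $\binom{r+j}{j}$ at degree $j$. At the degree $j\approx\log k$ that we need, this is in general not polynomial.

*Example 1.* Take $k$ equally likely isotropic subspaces of dimension $r$, with $k$ large. Suppose that they share $r-m$ dimensions and are otherwise orthogonal. Let $\sigma^4=r^{0.1}$ and $m\approx Ar^{0.1}\log k\ll r$. The affinity is close to 1, and noise makes up almost all the energy of each point. If $A$ is a small constant, no method labels half the points correctly on average (Theorem 3). If $A$ is a large constant, our algorithm labels almost all of them correctly in polynomial time (Theorem 2).

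### 1.2 Paper Contributions

First, we locate every $\Sigma_a$ to Frobenius accuracy $O\big((1+\sigma^2)\sqrt{\log(2/w)}\big)$ with no separation assumption. This gives segmentation at a separation that is optimal up to a constant for $\sigma\ge1$ and comparable weights. When $\sigma\ge r^\alpha$ the cost is polynomial, so in that range efficiency costs only a constant factor in separation.

Second, we show how to avoid the rank obstacle. We split each point into noisy copies and keep only the polynomial features that are correlated across two copies. Features that describe the label survive this test. Features of high degree in the position $\omega$ inside a subspace are damped by the noise. Heavier noise therefore leaves fewer features to fit.

Several ingredients are borrowed. The degree-by-degree construction follows [12,13], and polynomial features were built in layers in [16]. Splitting a Gaussian observation is known as data fission [17], and two-view correlation was used for clustering in [18]. Least squares fitting of density ratios appears in [19], and the Hessian of a log-density is used to find local subspaces in [20]. The discussion in [15] reports that covers have been combined with local Hermite expansions for location mixtures.

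Our algorithm is built from least squares steps, but our theorems are not guarantees for the algorithm of [2].

## 2 Theoretical Analysis

We count exact real arithmetic operations, and we treat Gaussian sampling and eigendecomposition as primitives of polynomial cost. Let $\mathcal P=\{\Sigma:0\preceq\Sigma\preceq I\}$. Distances between matrices are Frobenius distances, and $\|\cdot\|$ applied to a matrix is the operator norm.

**Theorem 1.** *There is an absolute constant $C$ with the following property. In the model of Definition 1, let $0<\varepsilon\le1/10$, $\ell=\log(1/(w\varepsilon))$ and*
$$\Delta\ge C(1+\sigma^2)\sqrt\ell.\tag{1}$$
*Algorithm 1 uses at most*
$$n_0=d^{C}(w\varepsilon)^{-C\theta},\qquad\text{where}\quad\theta=1+\frac{\log(1+r/\ell)}{\log(\Delta^2/\ell)},$$
*samples and operations. With probability at least $1-\varepsilon$, it returns a list in $\mathcal P$ whose Hausdorff distance from $\{\Sigma_1,\dots,\Sigma_k\}$ is at most $\Delta/10$.*

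Under (1), the exponent satisfies $\theta=O(1+1/\alpha)$ if $\sigma\ge r^\alpha$ or if $\Delta\ge r^\alpha\sqrt\ell$. It satisfies $\theta=O(\log(2/\delta))$ if $\Delta^2\ge\delta r$ with $0<\delta\le1$, which covers affinities bounded away from 1. In all cases $\theta=O(\log 2r)$.

Labels are assigned by least squares. For a finite list $\mathcal C\subset\mathcal P$ and a noise variance $v$, define
$$c_v(x)=\arg\min_{\Sigma\in\mathcal C}\|xx^T-vI-\Sigma\|_F^2 .$$
We will use the following bound, which follows by diagonalizing the symmetric matrix $N$:
$$\mathbb E\exp(g^TNg)\le\exp(\operatorname{tr}N+2\|N\|_F^2)\qquad\text{if }\|N\|\le1/4.\tag{2}$$

**Proposition 1.** *Let $x\sim N(0,\Sigma_b+vI)$, and let $\mathcal C$ contain a matrix within distance $\rho$ of $\Sigma_b$. For $u\ge5\rho$,*
$$\Pr\big(\|c_v(x)-\Sigma_b\|_F\ge u\big)\le|\mathcal C|\exp\Big(-\frac{u^2}{200(1+v)^2}\Big).$$

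*Proof.* Let $\Sigma^*$ be the nearby matrix, and let $\Sigma\in\mathcal C$ be at distance at least $u$ from $\Sigma_b$. The difference $G=\Sigma-\Sigma^*$ satisfies $\|G\|\le1$ and $\|G\|_F\ge0.8u\ge4\rho$. If $c_v(x)=\Sigma$, then
$$\langle G,xx^T-vI-\Sigma_b\rangle\ge\tfrac12\|G\|_F^2+\langle G,\Sigma^*-\Sigma_b\rangle\ge\tfrac14\|G\|_F^2.$$
The left side equals $g^TNg-\operatorname{tr}N$, with $\|N\|\le1+v$ and $\|N\|_F\le(1+v)\|G\|_F$. Apply (2) to $N/(16(1+v)^2)$. The event has probability at most $\exp(-\|G\|_F^2/(128(1+v)^2))$. A union bound over $\Sigma$ finishes the proof. ∎

**Theorem 2.** *In the setting of Theorem 1, suppose that $\|\Sigma_a-\Sigma_b\|_F\ge\Delta$ for all $a\ne b$. With probability at least $1-\varepsilon$, the algorithm yields a rule that mislabels a new point with probability at most*
$$p=\exp\Big(-\frac{\Delta^2}{300(1+\sigma^2)^2}\Big).$$
*A data set of $n\ge2\lceil n_0\rceil$ points can be segmented without any error, in time polynomial in $n$, with probability at least $1-2\varepsilon-np$.*

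*Proof.* List members near the same $\Sigma_a$ are within $\Delta/5$ of each other. All other pairs are at least $4\Delta/5$ apart. We can therefore keep one representative for each subspace and label points by $c_{\sigma^2}$.

Proposition 1, with $\rho=\Delta/10$ and $u=0.9\Delta$, bounds the error by $k\exp(-0.81\Delta^2/(200(1+\sigma^2)^2))$. Since $k\le e^\ell$, this is at most $p$ when $C$ is large.

For a whole data set, train on each half and label the other half. Match the two sets of representatives by distance. ∎

The next theorem shows that (1) has the right order.

**Theorem 3.** *Let $k\ge16$, $w_a=1/k$ and $\max_{a,b}\|\Sigma_a-\Sigma_b\|_F^2<\frac12\sigma^4\log k$. Then every rule labels a new point correctly with probability less than $1/2$, even if it knows all the parameters.*

*Proof.* Put $C_a=\Sigma_a+\sigma^2I$. The symmetrized Kullback–Leibler divergence between components $a$ and $b$ is
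$$\tfrac12\|C_a^{-1/2}(\Sigma_a-\Sigma_b)C_b^{-1/2}\|_F^2<\tfrac14\log k.$$
By convexity, the mutual information between a point and its label is less than $\frac14\log k$. By Fano's inequality, the success probability is less than $\frac14+\frac{\log2}{\log k}\le\frac12$. ∎

In arrangements like that of Example 1, all pairwise distances are equal. So for $\sigma\ge1$, $w=1/k$ and fixed $\varepsilon$, only the constant in the separation required by Theorem 2 can be improved.

## 3 Subspace Segmentation via Layered LSR

The algorithm repeatedly halves the error of a list. One round has the following guarantee.

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. Let $\ell\ge\max\{2,\log(1/w)\}$ and $\rho\ge C_1(1+\sigma^2)\sqrt\ell$. Suppose that $\mathcal C\subset\mathcal P$ has at most $e^{5\ell}$ members, and that every $\Sigma_a$ is within $\rho$ of $\mathcal C$.*

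*With probability at least $1-e^{-2\ell}$, one round returns $\lceil e^{3\ell}\rceil$ matrices in $\mathcal P$ whose Hausdorff distance from $\{\Sigma_a\}$ is at most $\rho/2$. It uses*
$$d^{O(1)}e^{O(\ell)}(1+r/\ell)^{O(\ell/\log(\rho^2/\ell))}$$
*samples and operations.*

We assume these hypotheses while describing a round. Let $K\ge60$ be an absolute constant, to be fixed in Section 3.3. Set
$$R=K\sqrt\ell,\quad\kappa=R/\rho,\quad\tau=(54R)^2,\quad t=\lceil30\tau\rceil,\quad\lambda=e^{-40t},\quad\Lambda=10^7 .$$
We take $C_1=\max\{K\Lambda,4K^2\}$. Then
$$\kappa(1+\sigma^2)\le1/\Lambda,\qquad 1/(2\kappa)\ge(\rho^2/\ell)^{1/4},\qquad e^{\tau-\Lambda R^2}30^{4t}\le\lambda^2/16.\tag{3}$$

### 3.1 Splitting the Noise

For each sample $x$, draw standard Gaussian vectors $g_0,g_1,g_2$ with average $\bar g$, and put
$$x^{(i)}=x+\sqrt3\,\sigma(g_i-\bar g),\qquad i=0,1,2.$$
A covariance computation shows that, given the label $b$ and the vector $\omega$, these copies are independent with law $N(U_b\omega,3\sigma^2I)$.

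Fix a *center* $\bar\Sigma\in\mathcal C$, and write $h_b=\kappa\|\Sigma_b-\bar\Sigma\|_F$. Copy 0 defines an inner and an outer event:
$$\mathcal I=\{\kappa\|c_{3\sigma^2}(x^{(0)})-\bar\Sigma\|_F\le11R\},\qquad\mathcal O=\{\kappa\|c_{3\sigma^2}(x^{(0)})-\bar\Sigma\|_F\le27R\}.$$
For $h\ge5R$, Proposition 1 and (3) give
$$\Pr\big(\kappa\|c_{3\sigma^2}(x^{(0)})-\Sigma_b\|_F\ge h\mid b\big)\le e^{5\ell-\Lambda^2h^2/1800}\le e^{-\Lambda h^2}.\tag{4}$$
By the triangle inequality,
$$\begin{aligned}
\Pr(\mathcal I^c\mid b)&\le e^{-25\Lambda R^2}&&\text{if }h_b\le6R,&\quad\Pr(\mathcal I\mid b)&\le e^{-\Lambda h_b^2/4}&&\text{if }h_b>22R,\\
\Pr(\mathcal O^c\mid b)&\le e^{-25\Lambda R^2}&&\text{if }h_b\le22R,&\Pr(\mathcal O\mid b)&\le e^{-\Lambda h_b^2/4}&&\text{if }h_b>54R.
\end{aligned}\tag{5}$$

The other two copies are rescaled. With $A=(I+\kappa\bar\Sigma)^{-1/2}$ and fresh standard Gaussian vectors $g_i'$, let
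$$y_i=A\big(\sqrt\kappa\,x^{(i)}+\sqrt{1-3\kappa\sigma^2}\,g_i'\big),\qquad i=1,2.$$
Put $\Gamma_b=\sqrt\kappa AU_b$ and $D_b=\kappa A(\Sigma_b-\bar\Sigma)A$. Then
$$y_i\mid b,\omega\sim N(\Gamma_b\omega,\ I+D_b-\Gamma_b\Gamma_b^T),\qquad y_i\mid b\sim N(0,I+D_b).$$
Moreover $\|\Gamma_b\|^2\le\kappa$, $\|D_b\|\le\kappa$ and $\|D_b\|_F\le h_b$.

Let $\gamma$ be the standard Gaussian measure. The density of $N(0,I+D_b)$ relative to $\gamma$ is
$$\Phi_b(y)=\det(I+D_b)^{-1/2}e^{y^TB_by/2},\qquad B_b=I-(I+D_b)^{-1}.$$
The target of our regression is
$$F(y)=\sum_{b:\,h_b\le22R}w_b\Phi_b(y)q_b(y),\qquad q_b(y)=\Pr(\mathcal I\mid b,\ y_1=y).$$
Apart from the distant components, which rarely pass the test $\mathcal I$, this is the relative density of $y_1$ on that event.

### 3.2 Layered Least Squares Regression

Let $\mathcal H_j$ be the space of real homogeneous polynomials of degree $j$ in $u\in\mathbb R^d$. We use the inner product in which monomials are orthogonal and $\|u^\nu\|^2=\nu!$. Let $z=(g+\mathrm ig')/\sqrt2$ be a standard complex Gaussian vector. We need the following standard facts about Gaussian Hilbert spaces [21].

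**(P1)** We have $\langle f,f'\rangle=\mathbb Ef(z)\overline{f'(z)}$. Multiplication by $u_l$ is adjoint to $\partial_l$, and $\sum_l\|\partial_lf\|^2=j\|f\|^2$ on $\mathcal H_j$.

**(P2)** On $\mathcal H_j$, $\|f\|^2$ is $j!$ times the squared norm of the symmetric tensor of $f$. Hence $\|ff'\|^2\le\binom{i+j}{i}\|f\|^2\|f'\|^2$ for $f'\in\mathcal H_i$, and $\|f\circ M\|\le\|M\|^j\|f\|$ for a linear map $M$.

**(P3)** The map $Wf(y)=\mathbb E_gf(y+\mathrm ig)$ sends monomials to Hermite polynomials. It is an isometry into $L^2(\gamma)$ with dense range, and $\mathbb E_gWf(u+g)=f(u)$. If $P=\sum_jWf_j$ with $f_j\in\mathcal H_j$, then
$$\|P\|_S^2:=\mathbb E_\gamma\big[P^2+|\nabla P|^2+\|\nabla^2P\|_F^2\big]=\sum_j(1+j^2)\|f_j\|^2.$$

**(P4)** (Hypercontractivity.) For $f\in\mathcal H_j$ and $s\ge2$, $(\mathbb E|f(z)|^s)^{1/s}\le(s-1)^{j/2}\|f\|$.

Define
$$i_0=\Big\lfloor\frac{\log(2e^{16\tau}/\lambda)}{\log(1/(2\kappa))}\Big\rfloor,\qquad m=2d^2e^{2\ell}(1+r/\ell)^{i_0},\qquad n_1=\lceil m^2e^{100t}\rceil.$$
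For each degree $j=0,\dots,t$, take $n_1$ fresh samples. Attach to each sample an independent copy of $z$, and put $v_i=y_i+\mathrm ig_i''$ with fresh standard Gaussian vectors $g_i''$. Averaging over these samples, form
$$\begin{aligned}
\hat G(f,f')&=\operatorname{avg}\ \operatorname{Re}f(z)\overline{f'(z)},\\
\hat T(f,f')&=\operatorname{avg}\ \mathbf 1_{\mathcal O}\,\tfrac12\operatorname{Re}\big[f(v_1)f'(v_2)+f'(v_1)f(v_2)\big],\\
\hat\mu(f)&=\operatorname{avg}\ \mathbf 1_{\mathcal I}\operatorname{Re}f(v_1).
\end{aligned}$$
The form $\hat T$ measures the correlation of features across the two copies.

Start with $L_{-1}=\{0\}$ and $L_0=V_0=\mathcal H_0$. For $j\ge1$, the candidate features are
$$V_j=\operatorname{span}\big(\mathcal H_1L_{j-1}\cup\mathcal H_2L_{j-2}\big).$$
Diagonalize $\hat T$ relative to $\hat G$ on $V_j$. Let $L_j$ be the span of the eigenvectors whose eigenvalues exceed $4\lambda$. The procedure aborts if $\dim L_j>m/(2d^2)$. For each $j\ge0$, solve the least squares problem
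$$\hat p_j=\arg\min_{f\in L_j}\ \hat G(f,f)-2\hat\mu(f).\tag{6}$$
Finally, draw standard Gaussian vectors $\xi_1,\dots,\xi_{n_1}$ and output
$$\hat F(y)=\frac1{n_1}\sum_{s=1}^{n_1}\sum_{j=0}^t\operatorname{Re}\hat p_j(y+\mathrm i\xi_s).$$

Polynomials are never expanded into monomials. Each one is stored as a linear combination of earlier features multiplied by one or two variables. On the success event below, $\hat G$ is positive definite on $V_j$, so its Gram matrix identifies redundant generators. Thus $\hat F$ and its first two derivatives can be evaluated with $\mathrm{poly}(n_1)$ operations.

**Theorem 5.** *Under the hypotheses of Theorem 4, fix a center. With probability at least $1-e^{-\tau}$, the procedure does not abort and $\|\hat F-F\|_S\le e^{-\tau}$.*

The proof is given in the Appendix.

### 3.3 Why Does the Regression Reveal the Subspaces?

For a single component, $\nabla^2\log\Phi_a=B_a$, and $B_a$ determines $\Sigma_a$. In a mixture, neighboring components also contribute to the Hessian. Part of their contribution can have Frobenius norm of order $\ell$, which is too large for our purpose. However, its nuclear norm is also $O(\ell)$, so clipping the eigenvalues reduces its effect to $O(\sqrt\ell)$.

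Accordingly, let $\hat B(y)$ be $\nabla^2\log\hat F(y)$ with its eigenvalues clipped to $[-\frac12,\frac12]$. Define
$$\hat\Sigma(y)=\Pi_{\mathcal P}\Big(\bar\Sigma+\kappa^{-1}A^{-1}\big[(I-\hat B(y))^{-1}-I\big]A^{-1}\Big),\tag{7}$$
where $\Pi_{\mathcal P}$ is the Frobenius projection onto $\mathcal P$. If $\hat F(y)\le0$, set $\hat\Sigma(y)=0$.

**Theorem 6.** *There are absolute constants $C_0,K_0$ such that the following holds for every $K\ge K_0$. Under the hypotheses of Theorem 4, suppose that $\|\hat F-F\|_S\le e^{-\tau}$ and $h_a\le5R$. For an independent $y\sim N(0,I+D_a)$, with probability at least $1-e^{-18\ell}$,*
$$\kappa\|\hat\Sigma(y)-\Sigma_a\|_F\le C_0\sqrt\ell.$$

The proof is given in the Appendix. Since $C_0$ does not depend on $K$, we may fix $K=\max\{60,K_0,2C_0\}$. The conclusion then implies $\|\hat\Sigma(y)-\Sigma_a\|_F\le\rho/2$.

### 3.4 Algorithm of Subspace Segmentation by Layered LSR

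> **Algorithm 1: Subspace Segmentation via Layered LSR**
>
> **Input:** samples and the parameters $\sigma,r,w,\varepsilon,\Delta$.
>
> 1. Set $\mathcal C=\{0\}$.
> 2. For $i=\lceil\log_2r\rceil,\dots,1,0$, run one round with $\rho_i=2^i\Delta/5$ and $\ell_i=\log(1/(w\varepsilon))+i$:
>    - (a) For every center in $\mathcal C$, compute $\hat F$ as in Section 3.2.
>    - (b) Draw $\lceil e^{3\ell_i}\rceil$ fresh points. For each, choose the center $c_{3\sigma^2}(x^{(0)})$ and compute $\hat\Sigma(y_1)$ by (7).
>    - (c) Replace $\mathcal C$ by these estimates.
> 3. Return $\mathcal C$. To segment, keep a maximal subset with pairwise distances above $\Delta/2$, and label points by $c_{\sigma^2}$.

## 4 Verification of the Algorithm

*Proof of Theorem 4.* By Theorem 5, all the regressions succeed except with probability $e^{5\ell-\tau}$. Condition on their outputs, and consider a point of step (b) with label $a$.

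By (4), its center satisfies $h_a\le5R$ except with probability $e^{-25\Lambda R^2}$. This center is not independent of $y_1$. We therefore apply Theorem 6 to every center with $h_a\le5R$ and take a union bound. The resulting estimate is within $\rho/2$ of $\Sigma_a$, except with probability $2e^{-13\ell}$.

There are at most $2e^{3\ell}$ such points. They miss some label with probability at most $k\exp(-we^{3\ell})\le e^{-4\ell}$. The failure probabilities add up to less than $e^{-2\ell}$.

By (3), $i_0=O(\ell/\log(\rho^2/\ell))$. Since $t=O(\ell)$, the cost is as stated. ∎

*Proof of Theorem 1.* Take $C\ge5C_1$. Since $\ell_i=\ell+i$ and $\ell\ge2$,
$$\rho_i^2/\ell_i\ge2^i\Delta^2/(25\ell).\tag{8}$$
So every round satisfies the lower bound on $\rho$ in Theorem 4.

The initial list is admissible because $\|\Sigma_a\|_F\le\sqrt r$, which is at most the first radius. Each later input list has $\lceil e^{3(\ell_i+1)}\rceil\le e^{5\ell_i}$ members. The total failure probability is at most $\sum_ie^{-2\ell-2i}\le\varepsilon$, and the last round gives accuracy $\Delta/10$.

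By (8), $\ell_i/\log(\rho_i^2/\ell_i)=O(1+\ell/\log(\Delta^2/\ell))$. Also $e^{i}\le(2r)^{2}$. Hence the total cost is $d^{O(1)}e^{O(\theta\ell)}$. ∎

## 5 Conclusions

For Gaussian data with comparable weights and noise $\sigma\ge r^\alpha$, we have shown that polynomial-time segmentation needs only a constant factor more separation, in the worst case, than a rule that knows the subspaces. Neither independence nor small affinity is required.

The result is theoretical. The constants, including those in the exponent, are very large. We report no experiments and do not analyze rounding errors. The proof uses Gaussian data and a known isotropic noise level. When both $1+\sigma$ and $\Delta^2/\ell$ are $(r/\ell)^{o(1)}$, our bound is only quasi-polynomial, and we leave open whether it can be made polynomial.

## Appendix

### Proof of Theorem 5

**Step 1: the moments of one component.** For a label $b$, define $J_{b,j}$ from $L^2$ of the law of $\omega$ to $\mathcal H_j$ by
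$$\langle f,J_{b,j}\psi\rangle=\mathbb E[\psi(\omega)Wf(y_1)\mid b].$$
Its adjoint is $J_{b,j}^*f=\mathbb E[Wf(y_1)\mid b,\omega]$.

The Hermite polynomials have generating function $e^{u\cdot y-|u|^2/2}$. For a polynomial $\varphi$ on $\mathbb R^r$, the conditional law of $y_1$ and (P3) give
$$\mathbb E\big[W\varphi(\omega)\,e^{u\cdot y_1-|u|^2/2}\mid b\big]=\varphi(\Gamma_b^Tu)\,e^{u^TD_bu/2}.\tag{9}$$
So $J_{b,j}W\varphi$ is the part of degree $j$ of the right side.

Let $M_j$ be the part of degree $j$ of $e^{u^TD_bu/2}$. Diagonalizing $D_b$ gives
$$\sum_js^j\|M_j\|^2=\det(I-s^2D_b^2)^{-1/2}\le e^{s^2h_b^2}\qquad(0\le s\le4).$$
The case $s=1$ shows that $\|\Phi_b\|_{L^2(\gamma)}\le e^{h_b^2}$. If $h_b\le54R$, the case $s=4$ shows that $\|M_j\|^2\le4^{-j}e^{16\tau}$.

For such $b$, (P2) bounds the squared norm of $J_{b,j}$ on Hermite degree $i\le j$ by $\binom ji\kappa^i4^{-(j-i)}e^{16\tau}$. The operator vanishes on degrees $i>j$. Let $J^{>}_{b,j}$ be its restriction to degrees above $i_0$. Summing over $i$ gives
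$$\|J_{b,j}\|^2\le2^{-j}e^{16\tau},\qquad\|J^>_{b,j}\|^2\le(2\kappa)^{i_0+1}e^{16\tau}\le\lambda/2.\tag{10}$$
For the second bound we used $\kappa^i\le(2\kappa)^{i_0+1}2^{-i}$ for $i>i_0$.

**Step 2: unlikely events.** Let $f,f'\in\mathcal H_j$ have unit norm, with $j\le t$. If $y\sim\gamma$, then $y+\mathrm ig$ has the law of $\sqrt2z$. So Cauchy–Schwarz and (P4) give
$$\mathbb E\big[|f(v_1)|^8\mid b\big]\le\|\Phi_b\|_{L^2(\gamma)}\big(\mathbb E|f(\sqrt2z)|^{16}\big)^{1/2}\le Q_b:=e^{h_b^2}30^{4t}.$$
Let $X$ be either $f(v_1)$ or $f(v_1)f'(v_2)$. Then $\mathbb E[|X|^4\mid b]\le Q_b$. For any event $\mathcal E$, Hölder's inequality gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}|X|^s\mid b\big]\le\sqrt{\Pr(\mathcal E\mid b)\,Q_b}\qquad(s=1,2).\tag{11}$$
By (3) and (5), this is at most $\lambda/4$ in each of three cases:

- $\mathcal E=\mathcal I$ and $h_b>22R$;
- $\mathcal E=\mathcal O$ and $h_b>54R$;
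- $\mathcal E=\mathcal O^c$ and $h_b\le22R$.

Let $T$ and $\mu$ be the expectations of $\hat T$ and $\hat\mu$. The three copies are independent given $(b,\omega)$, so
$$T(f,f)=\sum_bw_b\,\mathbb E_\omega\big[\Pr(\mathcal O\mid b,\omega)\,(J^*_{b,j}f)(\omega)^2\big].$$
Every term is nonnegative. Hence, for all $f\in\mathcal H_j$,
$$T(f,f)\ge w_b\|J_{b,j}^*f\|^2-\tfrac\lambda4\|f\|^2\qquad\text{if }h_b\le22R,\tag{12}$$
$$T(f,f)\le\sum_{b:\,h_b\le54R}w_b\|J^*_{b,j}f\|^2+\tfrac\lambda4\|f\|^2.\tag{13}$$

Put $\psi_b(\omega)=\Pr(\mathcal I\mid b,\omega)$ and $p_j=\sum_{b:\,h_b\le22R}w_bJ_{b,j}\psi_b$. Then $F=\sum_jWp_j$. By (10), $\|p_j\|^2\le2^{-j}e^{16\tau}$. By (11), for $j\le t$,
$$|\mu(f)-\langle f,p_j\rangle|\le\tfrac\lambda4\|f\|.\tag{14}$$

**Step 3: sampling error and dimension.** Condition on the earlier degrees, and suppose that $\dim V_j\le m$. Fix an orthonormal basis of $V_j$. By (11) and (P4), every entry of $\hat G$, $\hat T$ and $\hat\mu$ is an average of independent variables with second moment at most $e^\tau30^{4t}$. The expected sum of the squared errors of all entries is therefore at most
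$$3m^2e^\tau30^{4t}/n_1\le e^{-85t}.$$
By Markov's inequality, except with probability $e^{-5t}$, all unit $f,f'\in V_j$ satisfy
$$|\hat G(f,f')-\langle f,f'\rangle|\le\lambda,\qquad|(\hat T-T)(f,f')|\le\lambda,\qquad|(\hat\mu-\mu)(f)|\le\lambda.\tag{15}$$

Assume (15), and let $j\ge1$. Let $L_j'$ be the span of the discarded eigenvectors, which is $\hat G$-orthogonal to $L_j$. Since $\frac12\|f\|^2\le\hat G(f,f)\le\frac32\|f\|^2$, we have
$$T(f,f)\ge\lambda\|f\|^2\ \text{ on }L_j,\qquad T(f,f)\le7\lambda\|f\|^2\ \text{ on }L_j'.\tag{16}$$

Let $N_r$ be the number of monomials of degree at most $i_0$ in $r$ variables. For $0<s<1$ we have $N_r\le s^{-i_0}(1-s)^{-r}$. Taking $s=\ell/(r+\ell)$ gives $N_r\le e^\ell(1+r/\ell)^{i_0}$.

Suppose that $\dim L_j>kN_r$. Then some unit $f\in L_j$ is orthogonal to $J_{b,j}\psi$ for every $b$ and every polynomial $\psi$ of degree at most $i_0$. By (10) and (13), $T(f,f)\le3\lambda/4$, which contradicts (16).

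Hence $\dim L_j\le kN_r\le m/(2d^2)$. By induction, $\dim V_j\le m$ at every degree, and the procedure does not abort.

**Step 4: selection preserves the nearby components.** Fix $b$ with $h_b\le22R$, and write $J_j\varphi$ for $J_{b,j}W\varphi$. Let $\varphi$ be homogeneous with unit norm, and put $P=J_j\varphi$. Write the orthogonal projection of $P$ onto $V_j$ as $f+f'$, with $f\in L_j$ and $f'\in L'_j$. By (15),
$$\tfrac12\|f'\|^2\le\hat G(f',f')=\hat G(f+f',f')\le\langle P,f'\rangle+\lambda\|P\|\|f'\|.$$
By (12) and (16),
$$w_b\langle P,f'\rangle^2\le w_b\|J_{b,j}^*f'\|^2\le8\lambda\|f'\|^2.$$
Since $\|P\|\le e^{8\tau}$ and $w_b\ge e^{-\ell}$, we obtain $\|f'\|\le\beta:=8e^{8\tau}\sqrt\lambda$. Therefore
$$\operatorname{dist}(P,L_j)\le\operatorname{dist}(P,V_j)+\beta.\tag{17}$$

**Step 5: propagation of the error.** Applying $u\cdot\nabla$ to the right side of (9) gives
$$j\,J_j\varphi=\sum_{l=1}^r(\Gamma_b^Tu)_l\,J_{j-1}\partial_l\varphi+(u^TD_bu)\,J_{j-2}\varphi.\tag{18}$$
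We bound the two multiplication operators in this identity.

The map $(f_l)\mapsto\sum_l(\Gamma_b^Tu)_lf_l$ into $\mathcal H_j$ is adjoint to $f\mapsto\Gamma_b^T\nabla f$. By (P1), its norm is at most $\sqrt{\kappa j}$.

Let $Q$ be multiplication by $u^TD_bu$. Let $s_j$ be its norm from $\mathcal H_{j-2}$ to $\mathcal H_j$, with $s_0=s_1=0$. Its adjoint is $Q^*=\sum_{l,l'}(D_b)_{ll'}\partial_l\partial_{l'}$, and the product rule gives
$$Q^*Q=QQ^*+2\|D_b\|_F^2+4u^TD_b^2\nabla.$$
Thus $s_j^2\le s_{j-2}^2+2\tau+4(j-2)\kappa^2$. By induction, $s_j^2\le j\tau+j^2\kappa^2$.

Let $\eta_j$ be the supremum of $\operatorname{dist}(J_j\varphi,L_j)$ over homogeneous $\varphi$ of unit norm, so that $\eta_{-1}=\eta_0=0$. Only $\deg\varphi\le j$ matters, and then $\sum_l\|\partial_l\varphi\|^2\le j$.

On the right side of (18), replace each $J_{j-1}\partial_l\varphi$ and $J_{j-2}\varphi$ by its nearest point in $L_{j-1}$ or $L_{j-2}$. The result lies in $V_j$. Together with (17), this gives
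$$\eta_j\le\sqrt\kappa\,\eta_{j-1}+\big(\kappa+\sqrt{\tau/j}\big)\eta_{j-2}+\beta.$$
Since $\sqrt\kappa+\kappa\le1$,
$$\max_{j\le t}\eta_j\le t\beta\prod_{j=1}^t\big(1+\sqrt{\tau/j}\big)\le t\beta e^{2\sqrt{\tau t}}\le t\beta e^t.$$
Each $\psi_b$ has norm at most 1, and at most $t+1$ of its Hermite components contribute to $p_j$ for $j\le t$. Hence
$$\operatorname{dist}(p_j,L_j)\le\sqrt{t+1}\;t\beta e^t\le e^{-18t}.$$

**Step 6: the least squares fit.** Let $p_j'$ be the orthogonal projection of $p_j$ onto $L_j$, and put $f=\hat p_j-p_j'$. The normal equations of (6), with (14) and (15), give
$$\tfrac12\|f\|^2\le\hat G(f,f)=\hat\mu(f)-\hat G(p'_j,f)\le\lambda\big(\tfrac54+e^{8\tau}\big)\|f\|.$$
Thus $\|\hat p_j-p_j\|\le e^{-17t}$. Write $\hat p=\sum_{j\le t}\hat p_j$. By (P3),
$$\|W\hat p-F\|_S^2\le(t+1)(1+t^2)e^{-34t}+2t^22^{-t}e^{16\tau}\le e^{-4\tau}.$$

Finally, $\hat F$ is an average of $n_1$ independent polynomials of degree at most $t$, each with mean $W\hat p$. By (P1) and (P3),
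$$\mathbb E\|\hat F-W\hat p\|_S^2\le(1+t^2)2^t\|\hat p\|^2/n_1\le e^{-90t}.$$
So $\|\hat F-W\hat p\|_S\le e^{-2\tau}$ except with probability $e^{-5t}$. The total error is at most $2e^{-2\tau}\le e^{-\tau}$. The total failure probability is at most $(t+2)e^{-5t}\le e^{-\tau}$. ∎

### Proof of Theorem 6

In this proof, the constants in $O(\cdot)$ are absolute and do not depend on $K$. Put $\delta_b=\kappa\|\Sigma_b-\Sigma_a\|_F$ and
$$E_b=B_b-B_a=(I+D_a)^{-1}(D_b-D_a)(I+D_b)^{-1}.$$
Then $\|E_b\|_F\le2\delta_b$ and $\|E_b\|\le4\kappa$. For a smooth function $P$, write
$$|P|_y=\big(P(y)^2+|\nabla P(y)|^2+\|\nabla^2P(y)\|_F^2\big)^{1/2}.$$

**Step 1: smoothness of $q_b$.** Given $b$ and $y_1=y$, the vector $\omega$ has law $N(My,V)$. Here $M=\Gamma_b^T(I+D_b)^{-1}$ and $V=I-M\Gamma_b\succeq I/2$. Hence
$$q_b(y)=\Psi(V^{-1/2}My),\qquad\text{where}\quad\Psi(u)=\mathbb E\,\psi_b\big(V^{1/2}(u+g)\big).$$
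The gradient and Hessian of $\Psi$ are obtained by inserting $g$ and $gg^T-I$ into this expectation. Since $0\le\psi_b\le1$ and $\|V^{-1/2}M\|\le1$, Bessel's inequality gives
$$|\nabla q_b|\le1,\qquad\|\nabla^2q_b\|_F\le\sqrt2.\tag{19}$$

**Step 2: a typical point.** We claim that, with probability at least $1-e^{-18\ell}$, the following all hold:

1. $\Phi_b(y)/\Phi_a(y)\le e^{40\ell-\delta_b^2/36}$ for all $b$.
2. $|E_by|^2\le8\delta_b^2+20\ell$ for all $b$.
3. $\sum_{b:\,\delta_b\le R}w_b\Phi_b(y)(1-q_b(y))\le\frac14w_a\Phi_a(y)$.
4. $|(\hat F-F)/\Phi_a|_y\le w/8$.

For property 1, let $\nu_i\in[\frac12,2]$ be the eigenvalues of $(I+D_a)^{-1/2}(I+D_b)(I+D_a)^{-1/2}$. They satisfy $\sum_i(\nu_i-1)^2\ge\delta_b^2/2$. Hence
$$\mathbb E\sqrt{\Phi_b/\Phi_a}=\prod_i\Big(\frac{2\sqrt{\nu_i}}{1+\nu_i}\Big)^{1/2}\le\prod_ie^{-(\nu_i-1)^2/36}\le e^{-\delta_b^2/72}.$$
For property 2, inequality (2) gives $\mathbb Ee^{|E_by|^2}\le e^{8\delta_b^2}$. By Markov's inequality, each of these two properties fails for a given $b$ with probability at most $e^{-20\ell}$.

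In property 3, every label in the sum has $h_b\le6R$. By (5), the expectation of the left side divided by $\Phi_a(y)$ is at most $e^{-25\Lambda R^2}$.

For property 4, the product rule gives
$$|(\hat F-F)/\Phi_a|_y=O\big(\Phi_a(y)^{-1}\,|\hat F-F|_y\,(1+|B_ay|^2+\|B_a\|_F)\big).$$
The factor $\Phi_a^{-1}$ turns the expectation over $y$ into an expectation under $\gamma$. Since $\|B_a\|_F\le10R$, Cauchy–Schwarz bounds it by $O(\tau e^{-\tau})$.

So for $K_0$ large, properties 3 and 4 each fail with probability at most $e^{-20\ell}$. Since $k\le e^\ell$, the claim follows. Fix a point $y$ with these four properties.

**Step 3: the posterior weights.** All sums below run over the labels with $h_b\le22R$. Define the numbers
$$Z=\sum_bw_b\frac{\Phi_b(y)}{\Phi_a(y)}\ge w_a,\qquad\pi_b=\frac{w_b\Phi_b(y)}{Z\,\Phi_a(y)}.$$
The $\pi_b$ sum to 1. By property 1, $\pi_b\le w_be^{-9\ell-\delta_b^2/72}$ whenever $\delta_b^2>3600\ell$. Together with property 2, this gives
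$$\sum_b\pi_b\big(\|E_b\|_F^2+|E_by|^2\big)=O(\ell).\tag{20}$$
Since $R^2\ge3600\ell$, the labels with $\delta_b>R$ have total weight at most $1/8$. Property 3 now gives $\sum_b\pi_bq_b(y)\ge5/8$.

**Step 4: the Hessian.** Consider the function $P=\hat F/(Z\Phi_a)$, with $Z$ held constant. By Step 3 and property 4, $P(y)\ge1/2$. By (19) and property 4, at the point $y$ we have
$$\nabla P=\sum_b\pi_bq_bE_by+O(1),$$
$$\nabla^2P=\sum_b\pi_b\Big[q_bE_b+(E_by)\nabla q_b^T+\nabla q_b(E_by)^T+q_b(E_by)(E_by)^T\Big]+O(1).$$
The errors here are in the Euclidean and Frobenius norms. Now
$$\nabla^2\log\hat F(y)-B_a=\frac{\nabla^2P}{P}-\frac{\nabla P\,\nabla P^T}{P^2}=X+Y,$$
where $Y$ collects the terms $(E_by)(E_by)^T$ and $\nabla P\,\nabla P^T$, and $X$ collects the rest. By (19) and (20),
$$\|X\|_F=O(\sqrt\ell),\qquad\|Y\|_*=O(\ell),$$
where $\|\cdot\|_*$ is the nuclear norm.

**Step 5: clipping.** The matrix $\hat B$ is the Frobenius projection of $B_a+X+Y$ onto the convex set of symmetric matrices with $\|B\|\le1/2$. This set contains $B_a$, and $\|\hat B-B_a\|\le1$. The variational inequality for projections gives
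$$\|\hat B-B_a\|_F^2\le\langle X+Y,\hat B-B_a\rangle\le\|X\|_F\|\hat B-B_a\|_F+\|Y\|_*.$$
Hence $\|\hat B-B_a\|_F=O(\sqrt\ell)$.

Substituting $B_a$ for $\hat B$ in (7) returns $\Sigma_a$ exactly. The map $B\mapsto(I-B)^{-1}$ is 4-Lipschitz in Frobenius norm on this convex set. Also $\|A^{-1}\|^2\le2$, and $\Pi_{\mathcal P}$ does not increase distances. Therefore
$$\kappa\|\hat\Sigma(y)-\Sigma_a\|_F\le8\|\hat B-B_a\|_F=O(\sqrt\ell).\qquad∎$$
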